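# A Pilot-Sampling Approach to Adaptive Robotic Sensing with Optimal Travel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot repeatedly flies a fixed closed path over $n$ Poisson emitters and must report the $k$ strongest. The AdaSearch guarantee of Rolf et al. pays a factor $\log n$ in measurement time, and a number of laps logarithmic in the inverse gap. We present PilotSearch, which flies the same path and improves both terms. For polynomially small error probability, its runtime is a measurement term of gap-entropy form plus the time of $O(\log\log n)$ laps, whatever the gaps. More precisely, let $L$ be the lap time and $D$ the time needed to separate the hardest pair of emitters. The travel term is then of order $L\log_+\big(\log n/\log_+(L/D)\big)$, where $\log_+=\max\{1,\log\}$. We prove a matching worst-case lower bound for all $n$, $L$ and $D$. On a planar grid the travel term drops to $O(L)$ if the robot may leave the path, so the iterated logarithm is the price of fixing the path.

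## 1 Introduction

A mobile sensor searching for radioactive sources spends time in two ways: measuring and moving. Adaptive measurement saves time by concentrating on the locations that are still in doubt. Acting on what it has learned, however, may require the robot to cross the environment again.

Rolf, Fridovich-Keil, Simchowitz, Recht and Tomlin [1] proposed to fix one covering path and adapt only the speed. Their algorithm, AdaSearch, doubles the time spent over each undecided point on every lap. Let $\tau_0$ be the time to pass one point at top speed, so that a lap takes $L=n\tau_0$. Let $H$ and $D$ be the sum and the maximum of the inverse squared gaps (Sec. 5). In its sharpest form, their main theorem bounds the runtime, with probability $1-\delta$, by

$$\widetilde O\Big(H\log\frac n\delta\Big)+O\Big(L\log_+\frac{D\log(n/\delta)}{\tau_0}\Big).\tag{1}$$

Their lower bound concerns measurements only, which leaves open how much travel is needed. We settle this question. Our contributions are:

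- **An algorithm** on the same path whose runtime is, up to a universal constant,
$$H\Big(\log\frac k\delta+\mathrm{Ent}+\log_+\log_+\frac HL\Big)+L\log_+\frac{\log(n/\delta)}{\log_+(L/D)},$$
where the gap entropy $\mathrm{Ent}$ is $O(\log\log n)$.
- **A lower bound** for all fixed-path strategies. It matches the travel term for every $n$, $L$ and $D$ when $k\le n/2$ and $\delta\ge n^{-O(1)}$.
- **A separation** of order $\log\log n$ between fixed-path and free flight on a grid.

Sec. 2 reviews earlier work. Sec. 3 describes the algorithm, and Sec. 4 specializes it to Poisson emissions. Sec. 5 states the runtime bounds, and Sec. 6 gives extensions. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Multi-armed bandit methods

Without movement, the task is top-$k$ arm identification. Chen and Li [2] introduced gap entropy for $k=1$. Chen, Li and Qiao [3] allocated error probability in proportion to sampling cost, a device we reuse. Aronow, Kallus and Lopatto [4] and Yao, Zhao and Zhou [5] recently proved that $H(\log(1/\delta)+\mathrm{Ent})$ is the instance-wise complexity for Gaussian arms. They also attain it with one algorithm, up to an additive $D\log\log D$. Nearly tight bounds for general $k$ are in [6]. Our use of a smaller union bound for the top points follows LUCB++ [7]. None of these works charges for travel.

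### 2.2 Streaming and batched methods

A lap resembles a pass in the streaming bandit model of Assadi and Wang [8], with no arm kept in memory. This is the closest line of work. For $k=1$, Jin et al. [9] obtain nearly instance-optimal sampling in $O(\log D)$ passes. Given the gap, Karpov and Wang [10] use $P$ passes and $O(n^{2/P}H\log(nP))$ samples.

Suppose $H$ and $D$ are within polylogarithmic factors of $L=n$. These guarantees then give a runtime of order $L\log n/\log\log n$ at best, while our travel term is $O(L\log\log n)$. Karpov and Wang also prove that $\Omega(\log n/\log\log n)$ passes are needed if the sample count must stay near $H$ on every instance. This does not conflict with our result, because a robot that pays $L$ for a lap can also afford to measure for time $L$.

Batched identification [11, 12] and collaborative identification [13] limit adaptivity in other ways. They impose no order on the measurements within a round.

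### 2.3 Other search and selection methods

Movement costs have been studied for regret minimization [14], and for active search as the error probability tends to zero [15]. Bracketing an order statistic with a random subsample is due to Floyd and Rivest [16]. Polynomial shrinkage of the candidate set underlies Valiant's $\log\log n$ bound for parallel maximum finding [17]. Our inspection step uses escalating tests in the spirit of [8, 9], and our travel lower bound is a round-elimination argument in the sense of [18].

## 3 PilotSearch Planning Strategy

### 3.1 Problem statement

A set $\mathcal S$ of $n\ge2$ points lies along a closed path, which the robot flies in one direction. Each point has an unknown intensity $s(x)$. Write $s^{(j)}$ for the $j$-th largest intensity. Given $1\le k<n$ and $\delta\in(0,1/2]$, we assume $s^{(k)}>s^{(k+1)}$ and seek the set $\mathcal S^*$ of the $k$ *top* points.

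While over $x$, the robot may take readings of adaptively chosen lengths. A reading of length $t$ gives a fresh estimate $Y$ such that, for all $\epsilon>0$,

$$\Pr[Y\ge s(x)+\epsilon]\le e^{-t\epsilon^2},\qquad \Pr[Y\le s(x)-\epsilon]\le e^{-t\epsilon^2}.\tag{2}$$

We call the reading *$\epsilon$-accurate* if $|Y-s(x)|\le\epsilon$. The runtime is

$$T^{\rm run}=L\cdot(\text{number of laps begun})+(\text{total length of all readings}).$$

In [1], a visit costs the maximum of $\tau_0$ and the measurement time, rather than their sum. The two conventions differ by at most a factor of two. We write $\lesssim$ for inequality up to a universal constant.

### 3.2 The PilotSearch algorithm

The algorithm maintains the accepted points, the candidate set $S$, and the number $q$ of points still to be accepted. Initially $S=\mathcal S$ and $q=k$. Accepted and rejected points leave $S$. The search ends as soon as $q=0$ or $q=|S|$; in the latter case all of $S$ is accepted.

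Given estimates on $S$ with order statistics $Y^{(1)}\ge Y^{(2)}\ge\cdots$, the *$\epsilon$-rule* accepts $x$ if $Y(x)>Y^{(q+1)}+2\epsilon$ and rejects $x$ if $Y(x)<Y^{(q)}-2\epsilon$. This is the usual successive-elimination update, as in [1].

Rounds are grouped into *stages*. A stage has a size $m$ and a target $m'$, and it doubles its budget $\beta$ until $|S|\le m'$. Put $\theta_i=m_0+\log^6(8i^2/\delta)$, where the universal constant $m_0$ is fixed in Sec. 3.3.

> **Algorithm 1 (PilotSearch).** For rounds $i=1,2,\dots$:
>
> 1. Open a new stage if $i=1$, if $|S|\le m'$, or if the current stage is piloted and $m\le\theta_i$. Otherwise double $\beta$.
> 2. On opening a stage, set $m=|S|$ and $\beta=L$. If $m>\theta_i$, the stage is *piloted* and $m'=m^{9/10}$. Otherwise it is *plain* and $m'=m/2$.
> 3. *Uniform lap.* Read each candidate for time $\beta/|S|$. Apply the $\epsilon$-rule with $\epsilon^2=|S|(\lambda(\beta)+\log|S|)/\beta$.
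> 4. In a piloted stage, perform the pilot, sweep and inspection of Sec. 3.3. Skip the remaining ones once $|S|\le m'$.

Since $\theta_i$ increases and $|S|$ does not, all piloted stages precede all plain stages.

The function $\lambda$ sets confidence levels. Let $\beta_i$ be the budget of round $i$, and put $G_i=\beta_1+\dots+\beta_i$ and $Q_i=G_i\log^2(eG_i/L)$. In round $i$ we use

$$\lambda(c)=\log\frac{10^4k^2}{\delta}+\log\Big(1+\frac{Q_i}{c}\Big),\qquad \varphi(c)=c\lambda(c).$$

The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it is subadditive. Using $\lambda\ge1$ and $1+\log(1/\alpha)\le2/\sqrt\alpha$, we also have

$$\varphi(\alpha c)\le\alpha\varphi(c)\quad(\alpha\ge1),\qquad \varphi(\alpha c)\le2\sqrt\alpha\,\varphi(c)\quad(\alpha\le1).\tag{3}$$

### 3.3 Trajectory planning for PilotSearch

A small, accurately measured sample lets the robot predict how many candidates will survive at each resolution. It can then run many elimination steps within a single lap. Set

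$$r=m^{4/5},\qquad p=\lceil m^{3/5}\rceil,\qquad J=\lceil\log m\rceil+1,\qquad \eta=\sqrt{r/\beta},\qquad \epsilon_\ell=2^{-\ell}\ \ (\ell\in\mathbb Z).$$

Fix $m_0$ so that every $m\ge m_0$ satisfies

$$192\,rJ^2\le m^{9/10}\le m/2,\qquad (2p+2)e^{-m^{1/5}/2}\le e^{-m^{1/6}}.\tag{4}$$

**Pilot (one lap).** Draw $p$ candidates uniformly with replacement, and take a reading of length $\beta/p$ for each draw. For an interval $I$, let $\widehat F(I)$ be $|S|/p$ times the number of pilot estimates in $I$. Define a bracket $[a,b]$ as follows.

- If $|S|-q\le2r$, put $a=-\infty$. Otherwise $a+\eta$ is the largest pilot estimate $y$ with $\widehat F([y,\infty))\ge q+r$.
- If $q\le2r$, put $b=\infty$. Otherwise $b-\eta$ is the smallest pilot estimate $y$ with $\widehat F((-\infty,y])\ge|S|-q+r$.

When both ends are finite, the two half-lines have total mass above $|S|$ and so intersect. Hence $a\le b$.

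Next, plan the sweep. Let $\ell_0$ be the largest integer with $\varphi(4^{\ell_0}|S|)\le\beta$, and define

$$M_{\ell_0}=|S|,\qquad M_{\ell+1}=\min\Big\{M_\ell,\ \widehat F([a-3\epsilon_\ell,\,b+3\epsilon_\ell])+r+\frac{M_\ell}{16}\Big\}.\tag{5}$$

Put $c_\ell=4^\ell M_\ell$ and $t_\ell=4^\ell\lambda(c_\ell)$. Let $\ell_1$ be the first $\ell\ge\ell_0$ for which $M_{\ell+1}\le m'$ or $\sum_{j=\ell_0}^{\ell}\varphi(c_j)\ge8\beta$.

**Sweep (one lap).** At each candidate, perform steps $\ell=\ell_0,\dots,\ell_1$. Step $\ell$ takes a reading of length $t_\ell$. It rejects the point if $Y<a-\epsilon_\ell$ and accepts it if $Y>b+\epsilon_\ell$. After either decision the robot moves on. Update $S$ and $q$ at the end of the lap.

**Inspection (at most one lap).** Write $\epsilon=\epsilon_{\ell_1}$ and $t=t_{\ell_1}$.

- If $m\le k^2$, apply the $\epsilon$-rule to the survivors' last sweep estimates.
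- If $m>k^2$, take readings of lengths $t,2t,\dots,Jt$ at each survivor, leaving at the first estimate that is at most $a+3\epsilon$. A point *passes* if all $J$ estimates exceed $a+3\epsilon$. If at least $q$ passing points have a last estimate above $a+5\epsilon$, reject every point that did not pass.

### 3.4 Correctness

Let $u$ and $v$ be the $q$-th and $(q+1)$-th largest intensities in $S$. While all decisions are correct, $S$ contains exactly $q$ top points. Moreover, $u$ can only increase from $s^{(k)}$, and $v$ can only decrease from $s^{(k+1)}$.

**Lemma 1 (Elimination).** *Suppose all earlier decisions are correct and all estimates on $S$ are $\epsilon$-accurate. Then the $\epsilon$-rule makes no mistake. It removes every top candidate with $s(x)>v+4\epsilon$ and every other candidate with $s(x)<u-4\epsilon$.*

*Proof.* Accuracy gives $|Y^{(q)}-u|\le\epsilon$ and $|Y^{(q+1)}-v|\le\epsilon$. A non-top point has $Y(x)\le v+\epsilon\le Y^{(q+1)}+2\epsilon$, so it is not accepted. A point with $s(x)>v+4\epsilon$ has $Y(x)>v+3\epsilon\ge Y^{(q+1)}+2\epsilon$, so it is accepted. Rejections are symmetric. ∎

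**Lemma 2 (Correctness and Cost of a Round).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which every decision is correct and each round $i$ takes time at most $166\beta_i$.*

The proof is in Appendix A.

## 4 Radioactive Source Seeking with Poisson Emissions

We use the pointwise sensing model, in which (1) was proved. Measuring $x$ for time $t$ produces a count $X\sim\mathrm{Poisson}(t\mu(x))$, where $\mu(x)>0$. The divergence per unit time between two rates is $\mathrm{kl}(\mu,\nu)=\mu\log(\mu/\nu)-\mu+\nu$. Applying $\log z\le z-1$ to $z=\sqrt{\nu/\mu}$ and to $z=\mu/\nu$ gives

$$(\sqrt\mu-\sqrt\nu)^2\le\mathrm{kl}(\mu,\nu)\le(\mu-\nu)^2/\nu.\tag{6}$$

**Lemma 3.** *Condition (2) holds with $s(x)=\sqrt{\mu(x)}$ and $Y=\sqrt{X/t}$.*

*Proof.* Chernoff's inequality bounds $\Pr[Y\ge y]$ for $y>s(x)$, and $\Pr[Y\le y]$ for $0\le y<s(x)$, by $\exp(-t\,\mathrm{kl}(y^2,\mu(x)))$. Now apply (6). ∎

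The divergence in [1] is $(\mu_2-\mu_1)^2/\mu_2$ for $\mu_2\ge\mu_1$. It lies between one and four times $(\sqrt{\mu_2}-\sqrt{\mu_1})^2$. Our inverse squared gaps therefore agree with the inverse divergences of [1] up to a factor of four.

## 5 Theoretical Runtime and Sampling Analysis

Define the gap $\Delta(x)=s(x)-s^{(k+1)}$ for $x\in\mathcal S^*$, and $\Delta(x)=s^{(k)}-s(x)$ otherwise. With $h(x)=\Delta(x)^{-2}$, set

$$H=\sum_x h(x),\qquad D=\max_x h(x),\qquad H_j=\sum_{x:\,4^j\le h(x)<4^{j+1}}h(x),\qquad \mathrm{Ent}=\sum_{j:\,H_j>0}\frac{H_j}{H}\log\frac H{H_j}.$$

We always have $\mathrm{Ent}\lesssim\log_+\log_+ n$. Indeed, only $O(\log n)$ nonempty classes have $4^{j+1}\ge D/n$. The weights of the others are bounded by the geometric sequence $n4^{j+1}/D<1$, so they contribute $O(1)$.

**Theorem 4 (Runtime Guarantee).** *Let*

$$\Lambda=\log_+\frac{\log(n/\delta)}{\log_+(L/D)}.$$

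*For every instance and every ordering of the points, with probability at least $1-\delta$, PilotSearch returns $\mathcal S^*$ and*

$$T^{\rm run}\lesssim H\Big(\log\frac k\delta+\mathrm{Ent}+\log_+\log_+\frac HL\Big)+L\Lambda.\tag{7}$$

*Proof outline (full proof in Appendix B).* Consider a piloted round that misses its target. If an end of the bracket is far from the cut between the top points and the rest, inspection clears that side. This happens at most twice per stage. Otherwise the points that exhausted the budget have small gaps, and the round can be charged to them. Each stage thus costs $O(L)$ beyond its share of the measurement term. Piloted stages shrink the candidate set polynomially, which leads to the factor $\Lambda$.

For example, take $k=1$, constant $\delta$ and $\tau_0=1$, and let all but the two leading points have $h(x)=1$. If $D=\sqrt n$, then (7) is $O(n)$. If $D=n$, it is $O(n\log\log n)$. In both cases (1) is of order at least $n\log n$.

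### 5.1 Optimality

The following bounds apply to every randomized strategy on the fixed path, including strategies that replan after each reading. Part (i) is the standard change-of-measure bound [19], given in [1] for $k=1$. Part (ii) is the new statement.

**Theorem 5 (Lower Bounds).** *Consider Poisson emissions with $k\le n/2$.*

*(i) Suppose a strategy errs with probability at most $\delta\le1/4$ on every instance. If on some instance it returns $\mathcal S^*$ within time $T$ with probability at least $1-\delta$, then $T\gtrsim H\log(1/\delta)$ for that instance.*

*(ii) For all $n\ge2$ and $L,D>0$, there is a finite family of instances with $\max_xh(x)=D$ and $H\le3D$ that has the following property. Any strategy that returns $\mathcal S^*$ within time $T$ with probability at least $2/3$ on each of them has*

$$T\gtrsim L\log_+\frac{\log n}{\log_+(L/D)}.$$

The proof is in Appendix C. Taking $D=Le^{-\sqrt{\log n}}$ shows that no guarantee of the form $H\,\mathrm{polylog}(n)+o(L\log\log n)$ is possible.

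**Corollary 6.** *Suppose $k\le n/2$, $n^{-3}\le\delta\le1/(4k\log_+n)$ and $H\le Le^{1/\delta}$. With probability at least $1-\delta$, PilotSearch succeeds in time*

$$O\Big(H\log\frac1\delta+L\log_+\frac{\log n}{\log_+(L/D)}\Big).$$

*For Poisson emissions, the first term is necessary on every instance, and the second is necessary in the worst case for each $n$, $L$ and $D$.*

*Proof.* Under these assumptions, $\log k$, $\mathrm{Ent}$ and $\log_+\log_+(H/L)$ are all $O(\log(1/\delta))$, and $\log(n/\delta)\le4\log n$. Apply Theorems 4 and 5. ∎

## 6 Generalizations and Extensions

### 6.1 Leaving the fixed path

Rolf et al. suggest routing each round through the undecided points only. On a grid this removes the iterated logarithm from the travel term.

**Proposition 7.** *Let the points form a $\sqrt n\times\sqrt n$ grid with flight time $\tau_0$ between neighbors, and let $L=n\tau_0$. A freely moving robot can return $\mathcal S^*$, with probability at least $1-\delta$, in time*

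$$O\big(L+H\log(n/\delta)+H\log_+\log_+(H/L)\big).$$

*Proof.* Any $m$ grid points can be toured in time $O(L\sqrt{m/n})$, by sweeping $\lceil\sqrt m\rceil$ strips and making a detour to each point. Modify Algorithm 1 so that every stage is plain, flies such a tour, and opens with budget $L\sqrt{m/n}$. Also replace $k$ by $n$ in $\lambda$.

The error bound for uniform laps in Appendix A is unchanged, and each round takes time $O(\beta)$. The plain case of Lemma 8 still holds, since now $\log m\le\lambda(\beta)$ directly. Lemma 9 holds with $n$ in place of $k$. Stage sizes at least halve, so the opening budgets sum to $O(L)$. Hence the argument of Appendix B.1 applies with $O(L)$ in place of $RL$. ∎

Take $\delta=1/4$ and $D=L/\log^2n$. The family in Theorem 5(ii), laid out along any fixed one-way path through the grid, then has optimal runtime $\Theta(L\log\log n)$ on that path. Free flight solves it in time $O(L)$.

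### 6.2 Other sensors

Theorem 4 uses the sensor only through (2), so it also covers signals in Gaussian white noise. Condition (2) is preserved when all estimates are negated. Searching for the $n-k$ weakest points when $k>n/2$ therefore replaces $k$ in (7) by $\min\{k,n-k\}$.

## 7 Conclusion

For polynomially small error probability, we have determined the worst-case travel overhead of fixed-path source seeking up to a constant factor. It is at most $O(\log\log n)$ laps, and it is constant once $L/D$ exceeds a fixed power of $n$.

We do not claim that the measurement term in (7) is optimal outside the range of Corollary 6. When movement is free, [4, 5] obtain a smaller iterated-logarithm term for $k=1$, and [6] has a finer dependence on $k$. Like (1), our guarantee holds with high probability and assumes pointwise sensing. The constants are large, and we have not tested the algorithm experimentally.

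# Appendix

## A Proof of Lemma 2

We attach good events to each lap and let $\mathcal E$ be their intersection. Each probability below is conditional on the history before the lap, with all earlier good events holding. Fix a round $i$ and write $\beta=\beta_i$. By the definition of $\lambda$,

$$e^{-\lambda(c)}\le\frac{\delta c}{10^4k^2Q_i}.\tag{8}$$

**Uniform lap.** By (2), all readings are $\epsilon$-accurate except with probability $2e^{-\lambda(\beta)}$. Lemma 1 then shows that the decisions are correct.

**Pilot.** From here on, $u$ and $v$ refer to the candidate set at the start of the pilot. Let $F(I)$ count those candidates whose intensity lies in $I$.

All pilot readings are $\eta$-accurate except with probability $2pe^{-r/p}$. The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $p$ i.i.d. draws is uniformly within $\xi$ of the true one, except with probability $2e^{-2p\xi^2}$. Apply it to the drawn intensities with $\xi=r/(2m)$. By (4) and $m>\theta_i$, the two failure probabilities sum to at most $\delta/(8i^2)$.

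Let $I^\eta$ denote the interval $I$ enlarged by $\eta$ on each side. On these two events, every interval satisfies

$$F(I)\le\widehat F(I^\eta)+r,\qquad \widehat F(I)\le F(I^\eta)+r.\tag{9}$$

If $a$ is finite, its definition and (9) give

$$F([a,\infty))\ge q,\qquad F((a+2\eta,\infty))\le\widehat F((a+\eta,\infty))+r<q+2r.$$

The same argument applies to $b$. We obtain three facts, which also hold for infinite endpoints:

- **(P1)** $a\le u$ and $b\ge v$.
- **(P2)** At most $2r$ non-top candidates have $s(x)>a+2\eta$.
- **(P3)** At most $2r$ top candidates have $s(x)<b-2\eta$.

Since $c_{\ell+1}\le4c_\ell$, (3) and the definition of $\ell_1$ give

$$\sum_{\ell=\ell_0}^{\ell_1}c_\ell\le\sum_{\ell=\ell_0}^{\ell_1}\varphi(c_\ell)\le8\beta+32\beta=40\beta.\tag{10}$$

For $\ell\le\ell_1$ we have $M_\ell>m'\ge40r$. Hence $4^\ell\le\beta/r$, that is, $\epsilon_\ell\ge\eta$.

**Sweep.** Call every candidate *protected* if $m\le k^2$, and only the top candidates otherwise. In both cases at most $k^2$ points are protected. For each step $\ell$ we require two events:

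1. Every step-$\ell$ reading at a protected point is $\epsilon_\ell$-accurate.
2. At most a $1/16$ fraction of the points reaching step $\ell$ have a step-$\ell$ reading that is not $\epsilon_\ell$-accurate.

The plan is fixed before the lap, so the set reaching step $\ell$ depends only on readings from earlier steps. A union bound and Markov's inequality therefore bound the failure probability by $(2k^2+32)e^{-\lambda(c_\ell)}$.

By (P1), no top point is rejected. If $m\le k^2$, (P1) also shows that no other point is accepted. If $m>k^2$, then $q<\sqrt m\le r$, so $b=\infty$ and nothing is accepted.

A point that survives step $\ell$ with an accurate reading has intensity in $[a-2\epsilon_\ell,b+2\epsilon_\ell]$. By (5), (9) and induction, at most $M_\ell$ points reach step $\ell$, and at most $M_{\ell_1+1}$ survive the sweep. The sweep's readings thus take time at most $\sum_\ell M_\ell t_\ell\le40\beta$.

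**Inspection.** If $m\le k^2$, the estimates used are all $\epsilon$-accurate, and Lemma 1 applies.

Suppose $m>k^2$. Then $a$ is finite, because $|S|-q>m'-r>2r$ at the pilot. Call a survivor *low* if $s(x)\le a+2\epsilon$. By (P2), at most $q+2r\le3r$ survivors are not low. With $\lambda=\lambda(c_{\ell_1})$, we require three events:

1. All inspection readings at top points are $\epsilon$-accurate. This fails with probability at most $2k\sum_{j\ge1}e^{-j\lambda}\le4ke^{-\lambda}$.
2. All $J$-th readings are $\epsilon$-accurate. This fails with probability at most $2me^{-J\lambda}\le2e^{-\lambda}$.
3. The readings at low points, excluding each point's first, take total time at most $M_{\ell_1}t$. A low point receives a $j$-th reading with probability at most $e^{-(j-1)\lambda}$, and $\sum_{j\ge2}je^{-(j-1)\lambda}\le3e^{-\lambda}$. By Markov's inequality, this fails with probability at most $3e^{-\lambda}$.

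If the rejection condition is met, then $q$ survivors have intensity above $a+4\epsilon$. So all top candidates do, and they all pass. The rejections are therefore correct.

No low point passes, by event 2. If $u>a+6\epsilon$, the $q$ top candidates trigger the rejection condition, by event 1. This gives:

- **(P4)** If $m>k^2$ and $u>a+6\epsilon$, at most $3r\le m'$ candidates remain after inspection.

By (4) and (10), the inspection readings take time at most $2M_{\ell_1}t+3rJ^2t\le3\varphi(c_{\ell_1})\le120\beta$.

**Totals.** The round takes time at most $4L+(1+1+40+120)\beta\le166\beta$. By (8) and (10), its failure probability is at most

$$\frac{\delta}{8i^2}+\frac{(2+43\cdot40)\,\delta\beta_i}{10^4\,Q_i}.$$

On every sample path,

$$\sum_i\frac{\beta_i}{Q_i}\le1+\int_L^\infty\frac{dG}{G\log^2(eG/L)}=2.$$

Summing over the first round in which an event fails gives $\Pr[\mathcal E^c]\le(\pi^2/48+0.35)\delta<\delta$. ∎

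## B Analyzing PilotSearch: Proof of Theorem 4

### B.1 Analysis roadmap

Work on $\mathcal E$. Fix any executed round $i^*$ and consider only the rounds up to it. Put $G=G_{i^*}$ and $Q=Q_{i^*}$, and let $R$ be the number of stages opened. Let $\bar\varphi$ be the function $\varphi$ of round $i^*$. It dominates the functions $\varphi$ of all earlier rounds.

Let $N_\ell=|\{x\in\mathcal S:\Delta(x)\le2^{-\ell}\}|$. For a stage of size $m$ and target $m'$, define its *charge* $\Psi$ by

$$z_\ell=4^\ell\min\{N_\ell,m\}\,\mathbb I\{N_\ell>m'/32\},\qquad \Psi=\sum_{\ell\in\mathbb Z}\bar\varphi(z_\ell).$$

Call a round of a piloted stage *clearing* if, during that round, $q$ or $|S|-q$ falls from above $2r$ to at most $2r$. Both counts are nonincreasing, so a stage has at most two clearing rounds.

**Lemma 8.** *A round that is neither clearing nor the last of its stage has $\beta\lesssim\Psi$.*

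**Lemma 9.** *The charges of all stages sum to $O\big(H(\log(k/\delta)+\mathrm{Ent}+\log(1+Q/H))\big)$.*

**Lemma 10.** *$R\lesssim\Lambda+\log\log(eG/L)$.*

We first deduce the theorem. If a stage has at least four rounds, Lemma 8 applies to one of its last four. Budgets double within a stage, so the total budget of any stage is $O(L+\Psi)$. By Lemma 9,

$$G\lesssim RL+H\big(\log(k/\delta)+\mathrm{Ent}+\log(1+Q/H)\big).$$

We also have

$$\log(1+Q/H)\le\log(1+G/H)+2\log\log(eG/L),$$
$$\log(eG/L)\le\log_+(H/L)\,\big(2+\log(1+G/H)\big).$$

Let $T^*$ be the right side of (7), so that $T^*\ge\max\{H,L\}$. Lemma 10 and the inequality $\log(1+x)\le\sqrt x$ now give

$$G\lesssim T^*+L\log(1+G/L)+H\log(1+G/H)\lesssim T^*+\sqrt{T^*G}.$$

Hence $G\lesssim T^*$. Since $G\ge i^*L$ and $i^*$ was arbitrary, the algorithm terminates. By Lemma 2, its output is correct and its runtime is $O(T^*)$. ∎

### B.2 Proof of Lemma 8

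More than $m'$ candidates remain after the round in question. Call it round $i$, and use its functions $\lambda$ and $\varphi$.

**Plain stage.** Here $m\le\theta_i$ and $i\le G_i/L$. Also,

$$\lambda(\beta)\ge\log(10^4/\delta)+2\log\log(eG_i/L).$$

It follows that $\log m\lesssim\lambda(\beta)$, so the uniform lap has $\epsilon^2\lesssim m\lambda(\beta)/\beta$.

By Lemma 1, more than $m/2$ points have $\Delta(x)\le4\epsilon$. Choose $\ell$ with $4^\ell\le(4\epsilon)^{-2}<4^{\ell+1}$. Then $z_\ell\ge4^\ell m/2\gtrsim\beta/\lambda(\beta)$. Either $z_\ell\ge\beta$, or $\lambda(z_\ell)\ge\lambda(\beta)$. In both cases $\Psi\ge\varphi(z_\ell)\gtrsim\beta$.

**Piloted stage.** The pilot, sweep and inspection were all performed. With $\epsilon=\epsilon_{\ell_1}$, we claim that

$$u-a\le6\epsilon\ \text{ if $a$ is finite},\qquad b-v\le6\epsilon\ \text{ if $b$ is finite}.\tag{11}$$

For $m>k^2$, this follows from (P4) and $b=\infty$. For $m\le k^2$, suppose $a$ is finite and $u-a>6\epsilon$. By Lemma 1, each remaining non-top candidate has $s(x)\ge u-4\epsilon>a+2\eta$. By (P2) there are at most $2r$ of them. There were more than $2r$ at the pilot, since $a$ is finite. So the round is clearing, a contradiction. The argument for $b$ uses (P3).

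Fix $\ell\in[\ell_0,\ell_1]$ and consider the candidates at the pilot with intensity in $[a-4\epsilon_\ell,b+4\epsilon_\ell]$. If $a$ is finite, (11) shows that the non-top ones have $\Delta(x)\le10\epsilon_\ell\le2^{-(\ell-4)}$. If $a=-\infty$, there are at most $2r$ non-top ones. The same alternative holds for the top ones. Hence (5) and (9) give

$$M_{\ell+1}\le\min\{N_{\ell-4},m\}+6r+M_\ell/16.$$

By (4), $6r\le m'/32<M_\ell/32$. If $N_{\ell-4}\le m'/32$, the first term is also below $M_\ell/32$. Multiplying by $4^{\ell+1}$, we obtain in all cases

$$c_{\ell+1}\le4^5z_{\ell-4}+c_\ell/2.$$

Unroll this recursion and apply subadditivity and (3). Since $\sum_{j\ge0}2\cdot2^{-j/2}<7$,

$$\sum_{\ell=\ell_0}^{\ell_1}\varphi(c_\ell)\le7\varphi(c_{\ell_0})+7\cdot4^5\Psi\le7\beta+7\cdot4^5\Psi.$$

More than $m'$ points survived the sweep, so $M_{\ell_1+1}>m'$. By the definition of $\ell_1$, the left side is then at least $8\beta$. Thus $\beta\le7\cdot4^5\Psi$. ∎

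### B.3 Proof of Lemma 9

Fix $\ell$, and treat the piloted and the plain stages separately. Within either group, the size of a stage is at most the previous target, which is at most half the previous size.

The first stage in the group with $N_\ell>m'/32$ has $z_\ell\le4^\ell N_\ell$. The $j$-th stage after it has size at most $32\cdot2^{1-j}N_\ell$. By (3), the sum of $\bar\varphi(z_\ell)$ over all stages is therefore $O(\bar\varphi(4^\ell N_\ell))$.

Next, $4^\ell N_\ell\le\sum_{j\ge\ell}4^{\ell-j}H_j$. Subadditivity and (3) give

$$\sum_\ell\bar\varphi(4^\ell N_\ell)\le4\sum_j\bar\varphi(H_j).$$

Finally, $1+Q/H_j\le(H/H_j)(1+Q/H)$, so

$$\sum_j\bar\varphi(H_j)\le H\Big(\log\frac{10^4k^2}\delta+\mathrm{Ent}+\log(1+Q/H)\Big).\qquad∎$$

### B.4 Proof of Lemma 10

Put $\omega=\log(nG/(\delta L))$ and $\rho=L/D$. In every round, $\lambda(\beta)+\log|S|\lesssim\omega$ and $\theta_i\lesssim\omega^6$. By Lemma 1, a uniform lap with $4\epsilon<D^{-1/2}$ ends the search. So there is a universal constant $C\ge2$ such that:

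- every stage except the last has $m\ge\rho/(C\omega)$;
- every plain stage has $m\le C\omega^6$.

Between consecutive piloted stages, $\log m$ is multiplied by at most $9/10$. Between consecutive plain stages, $m$ at least halves.

If $\rho>(C\omega)^7$, every stage except the last is piloted and has $m\ge\rho^{6/7}$. Hence $R\lesssim\log_+(\log n/\log\rho)$.

If $\rho\le(C\omega)^7$, there are $O(\log_+\log_+ n)$ piloted stages and $O(\log_+\omega)$ plain stages. In this case $\log_+\rho\lesssim\log_+\omega$, so $\omega/\log_+\rho\gtrsim\sqrt\omega$.

In both cases $R\lesssim\log_+(\omega/\log_+\rho)$. The lemma follows from $\omega\le\log(n/\delta)\log(eG/L)$. ∎

## C Lower Bounds

We use the chain rule for relative entropy, as in [19, Lemma 1]. Suppose one strategy is run in two environments. The divergence between the laws of its histories is the expectation, in the first environment, of $\sum t\,\mathrm{kl}(\mu,\nu)$. The sum runs over readings, where $t$ is a reading's length and $\mu,\nu$ are its rates in the two environments.

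### C.1 Proof of Theorem 5(i)

Stop the strategy just before its runtime would exceed $T$. Let $t_x$ be its expected measurement time at $x$, so that $\sum_xt_x\le T$. Write $u=s^{(k)}$ and $v=s^{(k+1)}$.

Raise the rate of one non-top point $x$ to just above $u^2$, or lower the rate of one top point $x$ to just below $v^2$. Break any resulting ties by arbitrarily small perturbations. The probability of returning $\mathcal S^*$ falls from at least $1-\delta$ to at most $\delta$. By data processing, the divergence is $\Omega(\log(1/\delta))$.

In the limit of small perturbations, (6) bounds this divergence by $4t_x\Delta(x)^2$ for a non-top point. For a top point with $s(x)\le2v$, the bound is $9t_x\Delta(x)^2$. All these points therefore have $t_x\gtrsim h(x)\log(1/\delta)$.

Each remaining top point has $h(x)\le4/u^2$, while each non-top point has $h(x)\ge1/u^2$. Since $k\le n-k$, the points already treated carry at least $H/5$. Summing over them proves the claim. ∎

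### C.2 Proof of Theorem 5(ii)

Let

$$R=\max\Big\{0,\Big\lfloor\log_{40}\frac{\log n}{\log_+(L/D)}\Big\rfloor\Big\}.$$

We show that $T\ge L\max\{1,R\}$. Assume first that $R\ge1$, and put

$$B=RL,\qquad Z=\lceil450R^3\max\{1,L/D\}\rceil.$$

The instances are nested staircases. While the robot climbs a staircase, it cannot tell which step is the highest until it has left that step.

**Construction.** A *level-$j$ pattern* is a random sequence of $n_j$ offsets in $[0,W_j]$. At level $0$ it is $(0,1)$ or $(1,0)$ with equal probability, and $n_0=W_0=2$. For $j\ge1$, set

$$K_j=ZW_{j-1}^2,\qquad n_j=K_jn_{j-1},\qquad g_j=W_{j-1}+n_j,\qquad W_j=K_jg_j+W_{j-1}.$$

Split the $n_j$ positions into $K_j$ consecutive blocks of equal length. Draw $U$ uniformly from $\{1,\dots,K_j\}$. Each block $i\le U$ holds an independent level-$(j-1)$ pattern shifted up by $ig_j$. Blocks $i>U$ hold zeros. Given a base $y\ge W_j$, a point with offset $o$ has rate $(y+o)^2/D$.

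**Size.** We have $n_j\le W_j$ for all $j$, and so $W_j\le3K_j^2W_{j-1}=3Z^2W_{j-1}^5$. Hence $ZW_j\le(ZW_{j-1})^5$, which gives $n_R\le(2Z)^{5^R}/Z$. Moreover,

$$5^R\log(2Z)\le5^R\cdot8R\log_+(L/D)\le40^R\log_+(L/D)\le\log n.$$

Thus $n_R\le n/Z\le n/2$.

**Gaps.** Every offset outside block $U$ is at most $Ug_j-n_j$, and every offset inside it is at least $Ug_j$. By induction, the maximum offset is unique and exceeds the runner-up by exactly $1$. These two points have $h=D$. At level $j$ of the recursion leading to the maximum, the points outside block $U$ contribute at most $n_j\cdot D/n_j^2$ to $H$. These contributions total at most $\sum_{j\ge1}D/n_j\le D/2$.

Place a level-$R$ pattern on the first $n_R$ points of the path. Give $k-1$ further points a fixed, very large rate, and give the rest rate $1/D$. If the base and the large rate are chosen large enough, these extra points contribute at most $D/2$ to $H$. Then $H\le3D$ and $\max_xh(x)=D$, and finding $\mathcal S^*$ requires finding the maximum of the pattern. The extra rates are the same throughout the family, so readings of them can be simulated.

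**Removing one lap.** Consider strategies that use at most $j$ laps and total measurement time at most $B$ on every sample path. Let $\pi_j$ be the supremum, over such strategies and over bases $y\ge W_j$, of the probability of finding the maximum of a level-$j$ pattern. Clearly $\pi_0=1/2$. We claim that

$$\pi_j\le\pi_{j-1}+\frac1{10R}.\tag{12}$$

Fix a strategy and a base. Generate all $K_j$ sub-patterns independently of $U$. Let $\tau_i$ be the time the strategy spends measuring block $i$ during its first lap over the *full* staircase, in which every block holds its shifted sub-pattern. Then $\sum_i\tau_i\le B$, and the $\tau_i$ are independent of $U$.

The actual instance agrees with the full staircase through the end of block $U$. We can therefore couple the two runs up to that point. So the expected first-lap measurement time in block $U$ is $\mathbb E\tau_U\le B/K_j$.

Now define a hybrid environment. First-lap readings in block $U$ have the constant rate $y'^2/D$, where $y'=y+Ug_j\ge W_{j-1}$. All other readings keep their true rates. For $0\le o\le W_{j-1}$, (6) gives

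$$\mathrm{kl}\Big(\frac{(y'+o)^2}D,\frac{y'^2}D\Big)\le\frac{o^2(2y'+o)^2}{Dy'^2}\le\frac{9W_{j-1}^2}D.$$

The divergence from the true to the hybrid joint law of pattern and history is therefore at most

$$\frac B{K_j}\cdot\frac{9W_{j-1}^2}D=\frac{9RL}{DZ}\le\frac1{50R^2}.$$

By Pinsker's inequality, the two success probabilities differ by at most $1/(10R)$.

In the hybrid environment, condition on $U$ and on all the other blocks. The whole first lap, and every reading outside block $U$, can then be simulated without access to the sub-pattern in block $U$. What remains is a strategy with at most $j-1$ laps and measurement time at most $B$, facing a level-$(j-1)$ pattern with base $y'$. It succeeds with probability at most $\pi_{j-1}$. This proves (12), and hence $\pi_R\le3/5$.

**Conclusion.** Suppose $T\le RL$. Stop the strategy just before it would exceed $R$ laps or measurement time $B$. It still succeeds with probability at least $2/3>3/5$ on every instance of the family, a contradiction. So $T>RL$.

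If $R=0$, embed the level-$0$ pattern in the same way, which is possible since $n-k+1\ge2$. A runtime below $L$ permits no lap, so the average success probability is at most $1/2$. Hence $T\ge L$. ∎
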